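# Leakage Localization in Meshed Water Distribution Networks: Exact Conditions for a Single Leak

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a water network of arbitrary topology with one leak, located anywhere along a pipe. The head-loss laws are known and increasing, all intended inflows and outflows are metered, and the heads at some junctions are read once, in steady state. We give necessary and sufficient conditions on the graph and the sensor set for these data to determine the leak position, both for all pipe capacities and inflows and for almost all of them. In a 3-connected planar network of any size, three sensors on one face always suffice. On a square grid with three corner sensors and head-loss slopes of bounded ratio, errors in the head readings are amplified by at most a polynomial in the grid size. Finally, for every network, a polynomial-time algorithm finds the cheapest sensor set that determines all but countably many leak positions for almost all capacities and inflows.

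## I. Introduction

Utilities lose much of their treated water through buried pipes, and a leak must be located before it can be repaired. Model-based methods compare measured pressures with those predicted for candidate leaks [2], [3]. No such method can succeed if two candidates predict the same measurements. It is therefore important to know which sensor sets exclude this, and how small they can be.

Lindström, Gracy, Magnússon and Sandberg [1] proved that pressure and flow measurements at the leaves of a tree determine a single leak. They left networks with cycles open. Molnö and Sandberg analyzed parallel pipes, where false leak positions can fit the data [4]. They have also studied structural conditions for potential flow networks [5]; we were unable to consult that text, and special cases of our conditions may appear there. Sensor placement is commonly treated through covering problems, which are solved approximately [6]. Structural guarantees are available for the different task of observing a linearized dynamic model, and on benchmarks they use about one sensor per leaf and one per cycle [7].

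This paper treats the single-leak problem on arbitrary graphs. As in [1], the pipe laws are known and all intended inflows and outflows are metered. Our contributions are as follows.

i) We characterize the sensor sets for which one steady state determines the leak. We do so in three senses: for all parameters, for almost all parameters, and for almost all parameters up to countably many leak positions. The parameters are the pipe capacities and the junction inflows. The conditions do not depend on the friction law; see Theorem 1.

ii) Three sensors on one face of a 3-connected planar network locate every leak, however many cycles there are. With exactly three sensors, unique localization holds either for all laws and inflows or for none; see Theorem 2.

iii) When the slopes of the laws have bounded ratio, the three-sensor reconstruction in these networks is Lipschitz stable. On square grids with corner sensors, the constant is polynomial in the size; see Theorem 3.

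iv) For the weakest of the three senses in i), a greedy algorithm finds a sensor set of exactly minimum cost in every network; see Theorem 4.

Several ideas come from graph drawing. For linear laws and three sensors, the map from leak position to readings is an affine image of Tutte's spring embedding [8], [9]. Our use of connected level sets and a $K_{3,3}$ minor adapts the classical proof of Tutte's theorem. The relation between connectivity and generic spring embeddings is due to Linial, Lovász and Wigderson [10]. Exponential bounds on the resolution of such embeddings are known for triangulations [11]. Our polynomial bound uses Fomin's identity [12] and Delmotte's Harnack inequality [13]. Greedy deletion is known to solve a related source location problem [14].

### Paper Outline

Section II gives the model. Sections III and IV treat arbitrary and planar networks, and Section V treats sensor placement. Section VI contains examples, and Section VII concludes. The proofs are in the Appendix.

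### Notations and Graph-Theory Terminology

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ junctions and $m$ pipes. We write $\Gamma$ for the space obtained by regarding each pipe as a closed interval. A *leaf* is a junction of degree one. Paths are *disjoint* if they share no vertex, endpoints included. A single vertex counts as a path.

We use two standard facts. By Menger's theorem, if two vertex sets are not joined by three disjoint paths, then some set of at most two vertices meets every path between them. Also, a planar graph has no $K_{3,3}$ minor.

## II. Preliminaries

### A. Water Distribution Systems

Pipe $e$ has length $l_e$ and loses head $U_e(q)$ per unit length at flow $q$. The *law* $U_e$ is an odd, continuous, strictly increasing bijection of $\mathbb R$. The metered net inflow at junction $i$ is $b_i$. It is negative at a consumer and zero at a junction without an external connection.

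**Assumption 1.** There is exactly one leak, at an unknown point $\lambda\in\Gamma$. The laws, the lengths and $b$ are known.

The leak flow is then $D=\sum_i b_i>0$. If $\lambda$ is not a junction, insert a vertex there with $b_\lambda=0$. The steady state satisfies $q_{ij}=-q_{ji}$ and

$$H_i-H_j=l_{ij}U_{ij}(q_{ij}),\qquad \sum_j q_{ij}=b_i-D\,\mathbf 1_{\{i=\lambda\}}. \tag{1}$$

These are the optimality conditions for minimizing $\sum l_{ij}\int_0^{q_{ij}}U_{ij}$ under mass balance [15]. The objective is strictly convex and coercive. Hence the flow $q^\lambda$ is unique, and the head $H^\lambda$ is unique up to a constant. We extend $H^\lambda$ affinely along each pipe section.

As $\lambda$ moves along a closed pipe, the constraints stay fixed, while the objective varies continuously and remains uniformly coercive. Thus head differences between junctions are continuous in $\lambda$.

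For statements about typical networks, we fix the lengths and a *capacity family*

$$U_e(q)=\varphi_e(q/k_e),\qquad k_e>0. \tag{2}$$

Here each $\varphi_e$ is a law whose inverse $\psi_e$ is locally Lipschitz on $\mathbb R\setminus\{0\}$. This includes laminar, Hazen–Williams and fully rough Darcy–Weisbach friction. "Almost all $(k,b)$" refers to Lebesgue measure on $(0,\infty)^E\times\{b\in\mathbb R^V:\sum_i b_i>0\}$.

### B. Problem Formulation: Leakage Localization

Heads are measured at a nonempty set $S\subseteq V$ of *sensors*. One reading only fixes the additive constant, so the information about $\lambda$ is

$$\Phi_S(\lambda)=\big(H^\lambda_s\big)_{s\in S}\in\mathbb R^S/\mathbb R\mathbf 1 .$$

Two distinct points with the same value of $\Phi_S$ form an *ambiguous pair*. Let $\mathcal A\subseteq\Gamma$ be the set of points that belong to such a pair. The problem is to decide when $\mathcal A$ is empty, or at least negligible.

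A leak outside $\mathcal A$ is the only point whose predicted readings match the data. Once it is located, (1) gives the head at the leak. Two steady states with different leak pressures then give the leak constant and exponent, as in [1, Theorem 1].

## III. Leak Localization – Arbitrary Topology

We start by comparing the states produced by two candidate leaks.

**Lemma 1.** *Let $\lambda\ne\lambda'$ and $u=H^\lambda-H^{\lambda'}$, with any choice of additive constants.*

*(a) For each $c\in\mathbb R$, the set $\{u>c\}$ is either empty, or connected and contains $\lambda'$. The same holds for $\{u<c\}$ and $\lambda$. In particular, $u$ is minimal at $\lambda$.*

*(b) At any point other than $\lambda,\lambda'$, the function $u$ strictly increases in some direction if and only if it strictly decreases in another.*

For nonempty $T\subseteq V$, the *shadow* $\mathrm{Sh}(T)$ consists of $T$ and all components of $\Gamma\setminus T$ that contain no sensor. It is the subgraph that the sensors can see only through $T$. Consider two conditions.

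- **(L)** Every leaf is a sensor, and every cycle is joined to $S$ by three disjoint paths.
- **(P)** For every set $T$ of three junctions, the graph obtained from $\mathrm{Sh}(T)$ by adding a new vertex adjacent to all of $T$ is planar.

A *twin pair* consists of disjoint nonempty sets $A,B\subseteq V\setminus S$, each inducing a connected subgraph, that have the same set $X$ of neighbors in $V\setminus(A\cup B)$. We call $X$ the *interface*.

**Lemma 2.** *Suppose that (L) holds and that $\lambda,\lambda'$ is an ambiguous pair. Normalize $u=H^\lambda-H^{\lambda'}$ to vanish on $S$. Then $A=\{v\in V:u_v>0\}$ and $B=\{v\in V:u_v<0\}$ form a twin pair with $|X|\ge3$. If (P) also holds, then $|X|\ge4$.*

We can now state the main result.

**Theorem 1.** *Under Assumption 1, the following hold for every network, every sensor set and every capacity family.*

*(a) If (L) fails, then $\mathcal A$ contains a pipe segment of positive length, for all laws and inflows. If (L) holds, then $\mathcal A$ is at most countable for almost all $(k,b)$.*

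*(b) If (P) fails, then $\mathcal A\neq\emptyset$ for all laws and inflows. If (L) and (P) hold, then $\mathcal A=\emptyset$ for almost all $(k,b)$.*

*(c) If there is a twin pair, then $\mathcal A\ne\emptyset$ for some $(k,b)$. If (L) holds and there is no twin pair, then $\mathcal A=\emptyset$ for all laws and inflows.*

The theorem gives three equivalences.

| Leak positions determined | For which $(k,b)$ | Exact condition |
|---|---|---|
| All but countably many | Almost all | (L) |
| All | Almost all | (L) and (P) |
| All | All | (L) and no twin pair |

Conditions (L) and (P) can be tested in polynomial time by inspecting the shadows of sets of at most three junctions. The theorem applies to the nonlinear equations (1), and the leak need not be small.

**Remark 1.** The statements for almost all $(k,b)$ let the inflow vary at every junction. We do not claim them for a prescribed $b$, such as one supported on the leaves. The statements for all laws and inflows do cover that case.

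## IV. Leak Localization – Planar Networks

Pipes usually follow streets, so planar networks are of particular interest. There, sensors on a common face rule out the twin pairs of Lemma 2.

**Theorem 2.** *Let Assumption 1 hold. Suppose that every leaf is a sensor, and that $G$ has a plane drawing with a face such that every cycle is joined by three disjoint paths to sensors on that face. Then $\mathcal A=\emptyset$ for all laws and inflows.*

*Conversely, let $G$ be any network with $|S|=3$. If $\mathcal A=\emptyset$ for a single choice of laws and inflows, then $(G,S)$ satisfies these hypotheses.*

For a tree the condition on cycles is void, and we recover the uniqueness of the position in [1, Theorem 3]. For meshed networks we obtain the following.

**Corollary 1.** *Let Assumption 1 hold, and let $G$ be 3-connected.*

*(a) If $G$ is planar, any three sensors on one face give $\mathcal A=\emptyset$ for all laws and inflows. This remains true after subdividing pipes and attaching trees with sensors at their leaves.*

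*(b) Any three sensors make $\mathcal A$ at most countable for almost all $(k,b)$. With two sensors, $\mathcal A$ always contains a pipe segment.*

*(c) If $G$ is planar or 4-connected, any four sensors give $\mathcal A=\emptyset$ for almost all $(k,b)$.*

We next consider inexact head readings. Let $d$ be the path distance on $\Gamma$ when every pipe is rescaled to length one. Put $\|y\|=\max_s y_s-\min_s y_s$, let $\Delta$ be the maximum degree, and let $\bar q=\sum_i\max(b_i,0)$.

**Assumption 2.** There are $\rho>0$ and $K\ge1$ such that, for every pipe and all distinct $q,q'\in[-\bar q,\bar q]$,

$$\rho\le l_e\,\frac{U_e(q)-U_e(q')}{q-q'}\le K\rho .$$

The lower bound corresponds to a laminar regime at small flows. It excludes a purely quadratic law.

**Theorem 3.** *Under Assumptions 1 and 2, the inequality*

$$d(\lambda,\lambda')\le \frac{M}{\rho D}\,\|\Phi_S(\lambda)-\Phi_S(\lambda')\|\qquad(\lambda,\lambda'\in\Gamma) \tag{3}$$

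*holds in each of the following cases.*

*(a) $G$ is 3-connected and planar, $S$ consists of three junctions on one face, and $M=7n(K\Delta)^{n+1}$.*

*(b) $G$ is the $N\times N$ square grid with $N\ge3$, $S$ consists of three corners, and $M=N^{\kappa}$, where $\kappa$ depends only on $K$.*

Suppose that each reading has error at most $\eta$, and let $\hat\lambda$ minimize the misfit in $\|\cdot\|$. Then (3) gives $d(\hat\lambda,\lambda)\le4M\eta/(\rho D)$. On a grid, three readings of polynomial precision therefore suffice, even if all pipes have different nonlinear laws. Some geometric restriction is to be expected in (b), since spring embeddings can have exponentially small resolution [11].

## V. Sensor Placement

By Theorem 1(a), condition (L) is exactly what is needed, for almost all $(k,b)$, to locate a uniformly random leak with probability one. Call $S$ *feasible* if it satisfies (L). The set $V$ is feasible, and so is every superset of a feasible set. Feasible sets also have an exchange property.

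**Lemma 3.** *Let $S,S'$ be feasible and $s\in S\setminus S'$. If $S\setminus\{s\}$ is not feasible, then $(S\setminus\{s\})\cup\{v\}$ is feasible for some $v\in S'\setminus S$.*

**Algorithm 1** (Sensor placement)

*Input:* $G$ and a nonnegative sensor cost for each junction.

1. Set $S=V$, and order the junctions by nonincreasing cost.
2. For each junction $v$ in this order, delete $v$ from $S$ if $S\setminus\{v\}$ is feasible.
3. Return $S$.

**Theorem 4.** *Algorithm 1 runs in time $O(n^3m)$ and returns a feasible set of minimum cost. Hence, under Assumption 1 and for every capacity family, its output is a cheapest set of junctions that makes $\mathcal A$ at most countable for almost all $(k,b)$.*

The algorithm needs no hydraulic simulation. Existing sensors can be given cost zero.

## VI. Examples

Four small networks show that all cases of Theorem 1 occur.

1. A ring with two sensors violates (L), so a whole segment is ambiguous.
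2. Let two junctions be joined by three routes, each with a sensor at its middle junction. This graph is $K_{2,3}$. It satisfies (L) but not (P). Some positions are ambiguous whatever the laws, but typically only countably many.
3. With four such routes, (L) and (P) hold, so typically no position is ambiguous. The two end junctions form a twin pair. They are indistinguishable when the pipes are identical and the inflows at the two junctions are equal.
4. A ring with three sensors has no ambiguous position, by Theorem 2.

## VII. Conclusion

For one leak, known pipe laws and metered inflows, we have characterized the graphs and sensor sets for which one steady state determines the leak position. The number of cycles does not govern the number of pressure sensors needed. What matters is how the cycles are linked to the sensors, together with planarity and twin pairs.

Unmetered demand, unknown roughness and simultaneous leaks are outside our model. We have not estimated the exponent $\kappa$, which may be large. Algorithm 1 optimizes over (L) only, and the complexity of optimal placement under the two stronger conditions is left open.

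## References

[1] L. Lindström, S. Gracy, S. Magnússon and H. Sandberg, "Leakage localization in water distribution networks: A model-based approach," arXiv:2204.00050, 2022.

[2] R. S. Pudar and J. A. Liggett, "Leaks in pipe networks," *J. Hydraul. Eng.*, vol. 118, 1992.

[3] R. Pérez et al., "Methodology for leakage isolation using pressure sensitivity analysis in water distribution networks," *Control Eng. Pract.*, vol. 19, 2011.

[4] V. Molnö and H. Sandberg, "On well-posedness of the leak localization problem in parallel pipe networks," preprint, 2024.

[5] V. Molnö and H. Sandberg, "Structural conditions for leak localization in potential flow networks" (cited from memory).

[6] L. Sela Perelman, W. Abbas, X. Koutsoukos and S. Amin, "Sensor placement for fault location identification in water networks: A minimum test cover approach," *Automatica*, vol. 72, 2016.

[7] J. J. H. van Gemert, V. Breschi, D. R. Yntema, K. J. Keesman and M. Lazar, "Scalable sensor placement for cyclic networks with observability guarantees: Application to water distribution networks," arXiv:2508.13604, 2025.

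[8] W. T. Tutte, "How to draw a graph," *Proc. London Math. Soc.*, vol. 13, 1963.

[9] S. J. Gortler, C. Gotsman and D. Thurston, "Discrete one-forms on meshes and applications to 3D mesh parameterization," *Comput. Aided Geom. Design*, vol. 23, 2006.

[10] N. Linial, L. Lovász and A. Wigderson, "Rubber bands, convex embeddings and graph connectivity," *Combinatorica*, vol. 8, 1988.

[11] G. Di Battista and F. Frati, "From Tutte to Floater and Gotsman: On the resolution of planar straight-line drawings and morphs," arXiv:2108.09483, 2021.

[12] S. Fomin, "Loop-erased walks and total positivity," *Trans. Amer. Math. Soc.*, vol. 353, 2001.

[13] T. Delmotte, "Inégalité de Harnack elliptique sur les graphes," *Colloq. Math.*, vol. 72, 1997.

[14] H. Nagamochi, T. Ishii and H. Ito, "Minimum cost source location problem with vertex-connectivity requirements in digraphs," *Inform. Process. Lett.*, vol. 80, 2001.

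[15] M. Collins, L. Cooper, R. Helgason, J. Kennington and L. LeBlanc, "Solving the pipe network analysis problem using optimization techniques," *Management Sci.*, vol. 24, 1978.

[16] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

## Appendix

### A. Proof of Lemma 1

Insert vertices at both $\lambda$ and $\lambda'$, and put $f=q^\lambda-q^{\lambda'}$. The function $u$ is affine on each section. By (1) and strict monotonicity of the laws,

$$\operatorname{sign}f_{ij}=\operatorname{sign}(u_i-u_j),\qquad \sum_jf_{ij}=D\big(\mathbf 1_{\{i=\lambda'\}}-\mathbf 1_{\{i=\lambda\}}\big). \tag{4}$$

This proves (b).

For (a), let $R\ne\Gamma$ be a component of $\{u>c\}$. It contains some but not all vertices. Every section from a vertex in $R$ to a vertex outside $R$ ends where $u\le c$, so it carries positive flow $f$. The net outflow from the vertices of $R$ is therefore positive, which forces $\lambda'\in R$. Hence there is at most one component. The argument for $\{u<c\}$ is symmetric. Taking $c=u(\lambda)$ shows that $u$ is minimal at $\lambda$. ∎

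### B. Proof of Lemma 2

First, a nonempty connected open set $R\subset\Gamma$ without sensors has at least two boundary points. It has at least one, because $\Gamma$ is connected. Suppose that $\partial R=\{p\}$. If $R\cup\{p\}$ is a tree, then $R$ contains a leaf of $G$. Otherwise $R\cup\{p\}$ contains a cycle all of whose paths to $S$ pass through $p$. Both cases contradict (L).

Let $\Gamma_+=\{u>0\}$ and $\Gamma_-=\{u<0\}$. These sets are open, contain no sensors, and are connected by Lemma 1(a). By (4) they are not both empty; say $\Gamma_+\ne\emptyset$, so that $\lambda'\in\Gamma_+$.

By Lemma 1(b), each point of $\partial\Gamma_+$ other than $\lambda$ lies in $\partial\Gamma_-$. Since $|\partial\Gamma_+|\ge2$, the set $\Gamma_-$ is nonempty and thus contains $\lambda$. Applying Lemma 1(b) again gives

$$\partial\Gamma_+=\partial\Gamma_-=:Y .$$

Put $X=Y\cap V$. A point of $Y\setminus V$ has $\Gamma_+$ on one side and $\Gamma_-$ on the other. Hence $R=\Gamma_+\cup\Gamma_-\cup(Y\setminus V)$ is open, contains no sensor, and has boundary $X$.

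Two points of $Y$ are joined by an arc through $\Gamma_+$ and by an arc through $\Gamma_-$. These arcs form a cycle in $R\cup X$. Every path from this cycle to $S$ meets $X$, so (L) gives $|X|\ge3$. In particular, neither $\Gamma_+$ nor $\Gamma_-$ is an interval inside one pipe. Thus $A$ and $B$ are nonempty. They induce connected subgraphs, because $\Gamma_\pm$ are connected.

We check that $X$ is their interface. If $x\in X$, some pipe $xv$ starts into $\Gamma_+$. Then $u$ stays positive up to and including $v$, since otherwise $\Gamma_+$ would lie inside this pipe. So $x$ has a neighbor in $A$, and likewise one in $B$.

Conversely, let $x\notin A\cup B$ have a neighbor $v\in A$. The first zero $p$ of $u$ on the way from $v$ to $x$ lies in $Y$. If $p\neq x$, then $\Gamma_-$ lies between the zeros $p$ and $x$, which is impossible. So $x\in X$. The same holds for neighbors of $B$.

Finally, suppose that $|X|=3$. We have $R\subseteq\mathrm{Sh}(X)$. Adding a vertex adjacent to all of $X$, and contracting $A$ and $B$, produces a $K_{3,3}$ minor. So (P) fails. ∎

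### C. Proof of Theorem 1: The Obstructions

We first show that, for nonempty $T\subseteq V$,

$$\lambda,\lambda'\in\mathrm{Sh}(T),\quad\Phi_T(\lambda)=\Phi_T(\lambda')\quad\Longrightarrow\quad\Phi_S(\lambda)=\Phi_S(\lambda'). \tag{5}$$

Let $\lambda\neq\lambda'$, and normalize $u$ to vanish on $T$. If $u_s>0$ at a sensor, then the connected set $\{u>0\}$ contains $s$ and $\lambda'$ and avoids $T$. This contradicts $\lambda'\in\mathrm{Sh}(T)$. The case $u_s<0$ is symmetric.

*Failure of (L).* If a leaf with neighbor $w$ is not a sensor, its pipe lies in $\mathrm{Sh}(\{w\})$. By (5), $\Phi_S$ is constant on that pipe.

Otherwise, Menger's theorem gives a cycle in $\mathrm{Sh}(T)$ with $|T|\le2$. On this cycle $\Phi_T$ is a continuous real function, possibly constant. Every value strictly between its extremes is taken at least twice. Hence all but at most two points of the cycle share their value with another point. By (5), they belong to $\mathcal A$.

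*Failure of (P).* We assume $\mathcal A=\emptyset$ and deduce (P). Let $T=\{x_1,x_2,x_3\}$. By (5), $\Phi_T$ is a continuous injection of $\mathrm{Sh}(T)$ into the plane $\mathbb R^3/\mathbb R\mathbf 1$. With $\mathbf e_i$ the coordinate vectors, consider the rays

$$\ell_i=\{\Phi_T(x_i)-t\mathbf e_i:t>0\}.$$

If $\Phi_T(\lambda)\in\ell_i$, then $H^{x_i}-H^\lambda$ equals $t\mathbf e_i$ on $T$, up to a constant. If $\ell_i$ meets $\ell_j$ with $j\ne i$, then $H^{x_i}-H^{x_j}$ equals $t\mathbf e_i-t'\mathbf e_j$ on $T$, up to a constant, with $t,t'>0$. In either case the difference is not minimal at $x_i$, contrary to Lemma 1.

The rays therefore avoid each other and the image of $\Phi_T$. Placing the new vertex at infinity embeds the graph of (P) in the sphere.

*A twin pair.* Choose $\lambda'\in A$ and $\lambda\in B$. Let $g_A$ vanish outside $A$ and satisfy

$$\sum_{j\sim i}\big(g_A(i)-g_A(j)\big)=\mathbf 1_{\{i=\lambda'\}}\qquad(i\in A).$$

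By the maximum principle, $g_A$ is positive on $A$ and maximal at $\lambda'$. Define $g_B$ in the same way with $\lambda$, and put $u=g_A-g_B$.

Every junction other than $\lambda,\lambda'$ has a neighbor with larger $u$ if and only if it has one with smaller $u$. In $A$ and $B$ this follows from harmonicity of $g_A$ and $g_B$, and elsewhere from the twin property. Moreover, $u$ is maximal at $\lambda'$ and minimal at $\lambda$. Each pipe $ij$ with $u_i\ne u_j$ therefore lies on a strictly descending path from $\lambda'$ to $\lambda$. Summing unit flows along one such path per pipe gives a flow $f$ that satisfies (4) with some $D>0$.

Take any $H'\in\mathbb R^V$ and put $H=H'+u$. On each pipe $e=ij$ with $u_i\ne u_j$, set

$$k_e=\frac{f_{ij}}{\psi_e\big((H_i-H_j)/l_e\big)-\psi_e\big((H'_i-H'_j)/l_e\big)}>0. \tag{6}$$

Choose the other capacities arbitrarily. Put $q'_{ij}=k_e\psi_e((H'_i-H'_j)/l_e)$ and $b_i=\sum_jq'_{ij}+D\mathbf 1_{\{i=\lambda'\}}$. Then $(H',q')$ solves (1) for $\lambda'$, and $(H,q'+f)$ solves it for $\lambda$. The heads agree on $S$. ∎

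### D. Proof of Theorem 1: Uniqueness

The second statement of (c) is immediate from Lemma 2. For (a) and (b), assume (L). We parametrize all quadruples $(k,b,\lambda,\lambda')$ in which $\lambda,\lambda'$ is an ambiguous pair.

Given such a quadruple, take $u,f,X$ as in Appendices A and B. Let $E_0$ be the set of pipes on which $u$ is not constant, and let $W$ be the set of their ends. Then $X\subseteq W$. By (4), the graph $G_0=(W,E_0)$ contains $\lambda$ and $\lambda'$ and supports $f$.

The graph $G_0$ is connected. Indeed, $f$ is nonzero on each component and has no directed cycle, since it descends $u$. So each component contains a source of $f$, and the only source is $\lambda'$.

The *type* of the quadruple records $E_0$, $X$, and the junction or open pipe containing each of $\lambda,\lambda'$. It also records their order if they lie in the same open pipe. There are finitely many types. For a fixed type, we use the following coordinates.

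| Coordinates | Number |
|---|---|
| $H^{\lambda'}$ on $V$, modulo constants | $n-1$ |
| $u$ on $W\setminus X$ | $\lvert W\rvert-\lvert X\rvert$ |
| $f$, a flow on $G_0$ conserved except at $\lambda,\lambda'$ | $\lvert E_0\rvert-\lvert W\rvert+2$ |
| $k_e$ for $e\notin E_0$ | $m-\lvert E_0\rvert$ |
| $k_e$ for each open pipe containing $\lambda$ or $\lambda'$; if one contains both, also $q^{\lambda'}$ at one end of it | at most $2$ |

The third count is the dimension of the cycle space of $G_0$, plus one for $D$. This space of flows depends only on the type. The total number of coordinates is at most

$$m+n+3-|X|. \tag{7}$$

The coordinates determine the quadruple, in four steps.

1. Since $u=0$ on $X$, we know $H^\lambda=H^{\lambda'}+u$ on $W$. Formula (6) gives $k_e$ for each pipe of $E_0$ with neither leak in its interior. Its denominator is nonzero, because $u$ is affine and nonconstant there. All other capacities are coordinates.
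2. On a pipe without $\lambda'$ in its interior, $q^{\lambda'}_{ij}=k_e\psi_e((H^{\lambda'}_i-H^{\lambda'}_j)/l_e)$. If an open pipe contains $\lambda'$ but not $\lambda$, the analogous formula gives $q^\lambda$, and then $q^{\lambda'}=q^\lambda-f$. If it contains both, $q^{\lambda'}$ is given at one end and changes by $D$ at $\lambda'$.
3. Mass balance now gives $b$, and $q^\lambda=q^{\lambda'}+f$.
4. If $\lambda$ lies in pipe $e=ij$ at distance $t$ from $i$, and $q$ is the flow $q^\lambda$ entering at $i$, then
$$H^\lambda_i-H^\lambda_j=tU_e(q)+(l_e-t)U_e(q-D).$$
This determines $t$, as in [1, Theorem 1]. The same applies to $\lambda'$.

Let $F$ map the coordinate vectors that occur to $(k,b)\in\mathbb R^{m+n}$. By steps 1–3, $F$ is built from linear maps, the functions $\psi_e$, products, and quotients with nonzero denominators. Its domain is therefore a countable union of bounded sets on each of which $F$ is Lipschitz. To obtain these sets, require each argument of a $\psi_e$, and each denominator, to lie in one of $\{0\}$, $[1/r,r]$ or $[-r,-1/r]$, with $r\in\mathbb N$. Extend each restriction of $F$ to a Lipschitz map on the whole coordinate space.

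If there are fewer than $m+n$ coordinates, the image of each such map has measure zero. Under (P) this holds for every type, by (7) and $|X|\ge4$. This proves (b).

Under (L) alone we have $|X|\ge3$, so there are at most $m+n$ coordinates. When there are exactly $m+n$, the area formula [16] gives, for each extension $\tilde F$ and each ball $\mathcal B$,

$$\int\#\big(\tilde F^{-1}(y)\cap\mathcal B\big)\,dy=\int_{\mathcal B}|\det\nabla\tilde F|<\infty .$$

So almost every $(k,b)$ has at most countably many preimages over all types and pieces. Each preimage determines one ambiguous pair. This proves (a). ∎

### E. Proof of Theorem 2 and Corollary 1

The hypotheses of Theorem 2 imply (L). If there is an ambiguous pair, Lemma 2 gives a twin pair $A,B$ with $|X|\ge3$. Take a cycle through $A$, $B$ and two vertices of $X$, and three disjoint paths from it to sensors on the given face.

Each path meets $X$, and it avoids $A\cup B$ from its last vertex in $X$ onward. Keep only these final parts. Add a vertex inside the face and join it to their three ends. The resulting graph is planar. However, contracting $A$, $B$ and each final part gives a $K_{3,3}$ minor, a contradiction.

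For the converse, Theorem 1 gives (L) and (P). Since $\mathrm{Sh}(S)=G$, condition (P) with $T=S$ gives a plane drawing with all three sensors on one face.

We turn to the corollary. In a 3-connected graph, every cycle is joined to any three junctions by three disjoint paths. Subdividing pipes and attaching trees preserves this for three of the original junctions, and keeps them on a common face. So (a) follows from Theorem 2. Part (b) follows from Theorem 1(a).

For (c), let $|T|=3$. Some component of $G-T$ contains a sensor. If $G$ is 4-connected, this is the only component, so $\mathrm{Sh}(T)$ is a subgraph of a triangle. If $G$ is planar, note that this component is adjacent to all of $T$, by 3-connectivity. Contracting it exhibits the graph of (P) as a minor of $G$. In both cases (P) holds, and Theorem 1(b) applies. ∎

### F. Proof of Theorem 3

*Step 1: Reduction to a linear network.* Fix $\lambda\ne\lambda'$, and take $u,f$ as in (4). Both states have flows without directed cycles, so all their flows are at most $\bar q$ in absolute value.

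Give a section of $d$-length $\tau$ the resistance $(u_i-u_j)/f_{ij}$, or $\tau\rho$ if $f_{ij}=0$. By Assumption 2, this lies in $[\tau\rho,K\tau\rho]$. Let $\mathcal L$ be the Laplacian of the resulting resistor network. Then $\mathcal Lu=D(\mathbf 1_{\lambda'}-\mathbf 1_\lambda)$.

Write $S=\{s_1,s_2,s_3\}$. Let $h_i$ be harmonic off $S$, with $h_i(s_j)=\mathbf 1_{\{i=j\}}$, and put $h=(h_1,h_2,h_3)$. Along each pipe, $h$ is affine in the accumulated resistance. By symmetry of $\mathcal L$,

$$D\big(h_i(\lambda')-h_i(\lambda)\big)=\sum_{s\in S}u_s\,(\mathcal Lh_i)(s).$$

The three numbers $(\mathcal Lh_i)(s)$ sum to zero. Only the one at $s_i$ can be positive, and it is at most $\Delta/\rho$. In the Euclidean norm, therefore,

$$|h(\lambda)-h(\lambda')|\le\frac{\sqrt3\,\Delta}{\rho D}\,\|\Phi_S(\lambda)-\Phi_S(\lambda')\|. \tag{8}$$

*Step 2: Reduction to areas.* Form $\tilde G$ by adding the missing edges between sensors. In case (b), also merge the two pipes at the fourth corner into one edge. Then $\tilde G$ is planar, with outer face $s_1s_2s_3$, and 3-connected. For the grid, 3-connectivity follows from this elementary fact:

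(∗) In a rectangular grid with at least three rows and columns, the only separating sets of at most two vertices are the neighbor pairs of the corners. Each separates that corner from a connected remainder.

We use Tutte's theorem with positive weights [8], [9]. It concerns a 3-connected plane graph whose outer face is drawn as a convex polygon, with each other vertex at a strictly positive weighted average of its neighbors. It states that the straight-line drawing is an embedding with strictly convex bounded faces. Thus $h$ embeds $\tilde G$ in this way in the triangle $\mathbf e_1\mathbf e_2\mathbf e_3$.

Let $\omega$ be the minimum of $|\det(h(x),h(y),h(z))|$ over three consecutive vertices of a bounded face. This determinant is the area of their triangle relative to the outer triangle. In a convex polygon, some triangle of least area has consecutive vertices, because the distance to a chord is unimodal along either boundary arc. The outer triangle has area $\sqrt3/2$ and diameter $\sqrt2$. Hence every triangle on the vertices of one bounded face has all altitudes and sides at least $\omega$.

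We claim that, for all $p,p'\in\Gamma$,

$$|h(p)-h(p')|\ge\frac{\omega}{4Kn}\,d(p,p'). \tag{9}$$

First let $p,p'$ lie on non-added edges of one bounded face. A fraction $t$ of the image of such an edge has $d$-length at most $2Kt$. There are three cases.

- On the same edge, a fraction $t$ apart, the images are at distance at least $t\omega$.
- On adjacent edges, at fractions $t,t'$ from the common vertex, the distance is at least $\omega\max(t,t')$.
- On disjoint edges, the distance is at least $\omega$, since the distance between disjoint segments is attained at an endpoint of one of them. Also $d\le n$.

Each case gives (9). If $p,p'$ are both sensors, (9) is trivial. For any other pair, the segment from $h(p)$ to $h(p')$ avoids the interiors of the added edges. It splits into finitely many pieces, each joining two points on non-added edges of one face. Summing over the pieces proves (9).

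By (8) and (9), inequality (3) holds whenever $M\ge7K\Delta n/\omega$. It remains to bound $\omega$ from below.

*Step 3: Areas and random walks.* Consider the random walk on $G$ defined by the pipe conductances and stopped at $S$. From a junction outside $S$, each incident pipe is taken with probability at least $1/(K\Delta)$. The walk from $v$ ends at $s_j$ with probability $h_j(v)$.

For independent walks from distinct junctions $x_1,x_2,x_3$, Fomin's identity [12, Theorem 6.1] states that

$$\det\big(h_j(x_i)\big)=\sum_\sigma\operatorname{sign}(\sigma)\,\mathbb P(\mathcal E_\sigma).$$

Here $\mathcal E_\sigma$ is the event that walk $i$ ends at $s_{\sigma(i)}$ for each $i$, and walk $j$ avoids the loop erasure of walk $i$ whenever $i<j$. On this event the three loop erasures are disjoint paths.

If the $x_i$ lie on one bounded face, disjoint paths to the outer face preserve their cyclic order. All contributing permutations then differ by cyclic shifts of three elements, so they have the same sign. Consequently,

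$$\big|\det\big(h_j(x_i)\big)\big|\ge\mathbb P(\text{the three walks are pairwise disjoint}). \tag{10}$$

In case (a), Menger's theorem gives three disjoint paths from the $x_i$ to $S$, with fewer than $n$ pipes in total. The walks follow them with probability at least $(K\Delta)^{-n}$. This proves (a).

*Step 4: Separated paths in the grid.* We may ignore consecutive triples that use an added edge. Up to relabeling, such a triple is $(s_2,s_1,x)$ with $x\notin S$, and its determinant has absolute value $h_3(x)$. Let $x'$ follow $x$ on the face. The walk can reach $x'$ from $x$ in at most two steps, so

$$|\det(h(s_1),h(x),h(x'))|\le\max\big(h_3(x),h_3(x')\big)\le(4K)^2h_3(x).$$

A lower bound for $(s_1,x,x')$ thus gives one for $(s_2,s_1,x)$.

Now let $x,p,z$ be consecutive along non-added edges. They lie within distance two of $p$, and none is the fourth corner. Draw the grid with unit spacing. Let $\gamma_i$ be a monotone lattice path from $p$ to $s_i$ that stays within distance two of the segment $[p,s_i]$.

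The sensors lie on the circle circumscribing the square. By the inscribed angle theorem, any two of these segments that are nondegenerate meet at an angle of at least $\pi/4$. Hence

$$\operatorname{dist}(v,\gamma_j)\ge\tfrac12|v-p|-6\qquad(v\in\gamma_i,\ j\ne i). \tag{11}$$

Let $\Lambda$ be the rectangular subgrid within $\ell^\infty$-distance $20$ of $p$. Let $w_i$ be the last vertex of $\gamma_i$ in $\Lambda$, and call the part of $\gamma_i$ from $w_i$ onward its *tail*. Either $w_i=s_i$ or $|w_i-p|\ge20$. By (11), the tails are disjoint and the $w_i$ are pairwise nonadjacent.

There are three disjoint paths in $\Lambda$ from $\{x,p,z\}$ to $\{w_1,w_2,w_3\}$. Otherwise a set $T$ of at most two vertices meets all such paths. By (∗), one of the two triples consists of a corner $c$ of $\Lambda$ and its neighbor pair $T$. Since the $w_i$ are nonadjacent, that triple is $\{x,p,z\}$. So $c$ is within distance two of $p$. It must then be a corner of the whole grid, and hence a sensor. But this makes $c$ one of the $w_i$, and the one-vertex path $c$ avoids $T$, a contradiction.

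Appending the tails gives disjoint paths $\pi_1,\pi_2,\pi_3$ from $\{x,p,z\}$ to $s_1,s_2,s_3$. Each has at most $41^2$ vertices before its tail.

*Step 5: Following the paths.* Let $\Omega_i$ consist of the vertices strictly closer to $\pi_i$, in graph distance, than to the other two paths. These three sets are disjoint. Let $g_i(v)$ be the probability that the walk from $v$ stays in $\Omega_i$ until it reaches $s_i$. Then $g_i\ge0$, $g_i(s_i)=1$, and $g_i$ is harmonic on $\Omega_i\setminus\{s_i\}$.

We use the elliptic Harnack inequality [13]. For conductances on $\mathbb Z^2$ with ratios at most $K$, a nonnegative function harmonic on a ball of radius $2r$ varies by at most a factor $C(K)$ on the concentric ball of radius $r$. This also holds on the finite grid. To see this, extend the function and the conductances by repeated reflection in the lines half a unit outside its sides. Give the connecting edges conductance $1/\rho$; they carry no current.

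Let $v$ lie on the tail of $\pi_i$, at $t\ge600$ steps from the nearer end of that tail. By (11) and monotonicity of the tail, its graph distance from $s_i$, from $\Lambda$ and from the other tails is at least $t/3-40$. So $g_i$ is harmonic within distance $t/8$ of $v$. It therefore varies by at most a factor $C(K)$ within distance $\lfloor t/16\rfloor$ of $v$.

A chain of $O(\log N)$ such balls covers this part of the tail. The number of remaining steps of $\pi_i$ is bounded by an absolute constant, and each step $v\to v'$ satisfies $g_i(v)\ge g_i(v')/(4K)$. Hence $g_i\ge N^{-\kappa_0}$ at the start of $\pi_i$, with $\kappa_0$ depending only on $K$.

Walks that stay in their own sets $\Omega_i$ are disjoint. By (10) and Step 4, $\omega\ge(4K)^{-2}N^{-3\kappa_0}$. Since $n=N^2$, $\Delta=4$ and $N\ge3$, part (b) follows. ∎

### G. Proof of Lemma 3

A *separation* is a pair $(I,O)$ with $I\cup O=V$ and no pipe between $I\setminus O$ and $O\setminus I$. Its *order* is $|I\cap O|$. Call it *tight* if its order is at most two and the induced subgraph $G[I]$ contains a cycle. By Menger's theorem, a set is feasible if and only if it contains all leaves and meets $I\setminus O$ for every tight separation.

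Since $s\notin S'$, the junction $s$ is not a leaf. So the family $\mathcal F$ of tight separations with $S\cap(I\setminus O)=\{s\}$ is nonempty.

*Claim 1. If $(I,O)\in\mathcal F$, then $s$ lies on a cycle of $G[I]$.*

Suppose not. All pipes at $s$ lie in $G[I]$, and they lead to distinct components of $G[I]-s$. There are at least two such pipes.

Take a cycle $Z$ of $G[I]$ and three disjoint paths from $Z$ to $S$. Each path meets $(I\cap O)\cup\{s\}$, which has at most three elements. So each path contains exactly one of these elements, and every element is used. The initial parts of the paths show that $I\cap O$ lies in the component of $G[I]-s$ containing $Z$.

Another component adjacent to $s$ therefore lies in $I\setminus O$. It contains no sensor and is joined to the rest of $G$ by one pipe. It thus contains either a leaf of $G$ or a cycle separated from $S$ by $s$. This contradicts the feasibility of $S$.

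*Claim 2. If $(I_1,O_1),(I_2,O_2)\in\mathcal F$, then $(I_1\cap I_2,\,O_1\cup O_2)\in\mathcal F$.*

The orders of this separation and of $(I_1\cup I_2,\,O_1\cap O_2)$ sum to $|I_1\cap O_1|+|I_2\cap O_2|\le4$. The second separation has order at least two. Otherwise, adding $s$ to its second side would give a tight separation with all of $S$ on that side. So the first has order at most two. It remains to find a cycle in $G[I_1\cap I_2]$.

By Claim 1, there are cycles $Z_i\subseteq G[I_i]$ through $s$. Suppose that neither lies in $G[I_1\cap I_2]$. Then $Z_1$ meets both $I_2\setminus O_2$ and $O_2\setminus I_2$, so it contains two vertices of $I_2\cap O_2$. Likewise, $Z_2$ contains two vertices of $I_1\cap O_1$. Both pairs lie in $(I_1\cap I_2)\cap(O_1\cup O_2)$, which has at most two elements. Hence $I_1\cap O_1=I_2\cap O_2=:T$.

The arc of $Z_1$ between the two vertices of $T$ that avoids $s$ has its inner vertices in $I_1\setminus I_2$, and it has at least one. The corresponding arc of $Z_2$ has its inner vertices in $I_2\setminus I_1$. Both of these sets are unions of components of $G-T$ without sensors. The two arcs thus form a cycle in $\mathrm{Sh}(T)$, contradicting feasibility. This proves Claim 2.

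By Claim 2, there is $(I,O)\in\mathcal F$ with $I\setminus O\subseteq I'\setminus O'$ for all $(I',O')\in\mathcal F$. The feasible set $S'$ contains some $v\in I\setminus O$. Since $v\ne s$, we have $v\notin S$. This $v$ meets the requirement of every separation in $\mathcal F$, and $S\setminus\{s\}$ meets that of every other tight separation. So $(S\setminus\{s\})\cup\{v\}$ is feasible. ∎

### H. Proof of Theorem 4

A nonempty set is feasible exactly when it contains the leaves and $\mathrm{Sh}(T)$ is a forest whenever $1\le|T|\le2$. This can be tested in time $O(n^2m)$, and the algorithm makes $n$ tests.

Let $S_g$ be the output. Choose a minimum-cost feasible set $S^*$ that agrees with $S_g$ on the longest possible initial segment of the ordering. Suppose that they first differ at $s$.

If $s\in S_g\setminus S^*$, then the set tested when $s$ was examined contained $S^*$. It was therefore feasible, and $s$ would have been deleted. So $s\in S^*\setminus S_g$.

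By Lemma 3, we can either delete $s$ from $S^*$ or replace it by some $v\in S_g\setminus S^*$, and keep feasibility. Such a $v$ comes after $s$ in the ordering, so it costs no more. In both cases we obtain a minimum-cost feasible set that agrees with $S_g$ on a longer initial segment, a contradiction. Hence $S_g=S^*$. The last statement of the theorem follows from Theorem 1(a). ∎
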